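# A Čencov–Petz Characterization of Conditional and Multivariate Information Geometry

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine all Riemannian metrics on finite joint or conditional models that contract under data processing, when an arbitrary preorder specifies which variables may be consulted while each variable is processed. These metrics correspond bijectively to cyclic systems of subspaces of a Hilbert space, and each is the information carried by a linear space of vector-valued estimating functions. A simple condition on the preorder decides whether all of them are sums of Fisher metrics. The condition fails for conditional models whose inputs and labels are processed separately. There we obtain an explicit infinite-dimensional family indexed by operator monotone functions, a classical counterpart of Petz's theorem on quantum states. As an application we find all monotone Bregman divergences on conditional models and derive logistic regression from them exactly.

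## 1 Introduction

Čencov (1982) showed that compatibility with Markov maps leaves only one geometry on the probability simplex, that of the Fisher information. His theorem has been extended to positive measures (Campbell, 1986) and to infinite sample spaces (Ay et al., 2015; Bauer et al., 2016). Quantum states behave differently: Petz (1996) proved that their monotone metrics form an infinite-dimensional family indexed by operator monotone functions.

Lebanon (2004) asked which geometry is appropriate for conditional models $p(y|x)$, and found that his congruent embeddings single out combinations of Fisher metrics. Montúfar, Rauh and Ay (2014) observed that these embeddings really act on the joint models $r(x)p(y|x)$. They proved that no metric on stochastic matrices alone is invariant under all conditional embeddings, and they characterized scaled and weighted products of Fisher metrics. Matsumoto (2010) found a similar obstruction for monotone metrics on channels. A Riemannian theory therefore has to let the metric depend on the input distribution $r$.

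Lebanon's embeddings include a strong symmetry: the labels may be permuted differently at every input. In a classification problem, however, a label means the same thing at every input. Suppose that we only ask for contraction when a random map is applied to $x$ and a possibly correlated random map is applied to $y$. We prove that the squared length of a perturbation $\epsilon(y|x)$ must then be

$$
c\sum_x r(x)\sum_y\frac{\epsilon(y|x)^2}{p(y|x)}+\int_0^1\bar\epsilon^{\,\top}\big((1-t)\Sigma_0+t\Sigma_1\big)^{-1}\bar\epsilon\;d\beta(t). \tag{1}
$$

Here $\bar\epsilon=\sum_x r(x)\epsilon(\cdot|x)$, the matrix $\Sigma_0$ is the covariance of the label's indicator vector, and $\Sigma_1$ is its expected conditional covariance given $x$. Inverses are taken on the vectors of zero sum. Every $c>0$ and every finite positive measure $\beta$ occurs. The integral is the general operator connection of Kubo and Ando (1980), applied to $\Sigma_0^{-1}$ and $\Sigma_1^{-1}$. The operator means behind Petz's theorem thus appear in a purely classical problem.

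Formula (1) is a special case of our main result, which covers any number of variables, any preorder of access among them, and any family of access-closed marginals held fixed. We construct all monotone metrics and decide when two constructions give the same metric. The proofs of Campbell and Lebanon embed a rational model into a uniform one. That is impossible under separate processing, whose congruent embeddings preserve mutual information. We show instead that the tangent plane of the dual metric at a product distribution is quadratic in the empirical counts, and we build a Hilbert space from this quadratic form.

All sample spaces below are finite and all models are strictly positive. Sections 2 and 3 introduce the manifolds and their morphisms, and Section 4 constructs the metrics. Section 5 proves the characterization and works out its main cases. Section 6 treats logistic regression and AdaBoost.

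## 2 Joint and Conditional Manifolds

Fix a finite nonempty set $I$ of variables and a preorder $\preceq$ on it. We read $j\preceq i$ as "variable $j$ may be consulted when variable $i$ is processed". For $A\subseteq I$ let ${\downarrow}A=\{j: j\preceq i\text{ for some }i\in A\}$. A set $S$ is a *lower set* if $S={\downarrow}S$. The family of nonempty lower sets is denoted by $\mathcal L$.

A *sample space* is a product $Z=\prod_{i\in I}Z_i$ of finite nonempty sets, and $\mathbb P(Z)$ is its open probability simplex. A product $Z\times Z'$ is a sample space with factors $Z_i\times Z_i'$. The marginal of $w\in\mathbb R^Z$ on $S$ is written $w_S$, so $w_\emptyset$ is the total mass. A function $F$ from $Z$ to a vector space is extended linearly:

$$F(w)=\sum_z w(z)F(z).$$

Fix also a family $\mathcal E$ of lower sets with $\emptyset\in\mathcal E$ and $I\notin\mathcal E$. It lists the marginals that are held fixed, so the tangent space is

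$$T(Z)=\{u\in\mathbb R^Z: u_E=0\text{ for all }E\in\mathcal E\}.$$

Joint models correspond to $\mathcal E=\{\emptyset\}$. For $I=\{X,Y\}$, the choice $\mathcal E=\{\emptyset,\{X\}\}$ gives conditional models, with $P=r(x)p(y|x)$ and $u=r(x)\epsilon(y|x)$. We call $S\in\mathcal L$ *free* if no member of $\mathcal E$ contains it. If $S$ is not free, then $u_S=0$ on $T(Z)$.

**Definition 1.** *A metric assigns to every sample space $Z$ and every $P\in\mathbb P(Z)$ an inner product $g_P$ on $T(Z)$ that is continuously differentiable in $P\in\mathbb P(Z)$.*

We abbreviate $g_P(u,u)$ to $g_P(u)$, and likewise for other quadratic forms. The Fisher form of the marginal on $S$ is $\mathcal J_P^S(u)=\sum u_S^2/P_S$, and $\mathcal J=\mathcal J^I$.

For $S\in\mathcal L$ put

$$V_S(Z)=\{w\in\mathbb R^Z: w_U=0\text{ for every lower set }U\not\supseteq S\}.$$

These spaces consist of vectors of zero sum and decrease as $S$ grows. If $S$ is free, then $V_S(Z)\subseteq T(Z)$.

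We often use the cube $\Omega=\{\pm1\}^I$ with its uniform distribution $\pi$. On it we set $\chi_S(z)=\prod_{i\in S}z_i$ and $\omega_S=\chi_S\pi\in V_S(\Omega)$.

## 3 Markov Morphisms with Restricted Access

**Definition 2.** *A map $\varphi:Z\to Z'$ is admissible if each component $\varphi_i(z)$ depends only on the coordinates $z_j$ with $j\preceq i$. A morphism $K:\mathbb R^Z\to\mathbb R^{Z'}$ is a convex combination of push-forwards by admissible maps.*

Constant maps, the projections of $Z\times Z'$, and tuples of admissible maps are admissible. We write $K^*F(z)=F(K\delta_z)$.

A Markov kernel $K$ is *non-signalling* if $(K\delta_z)_S$ depends only on $z_S$ for every lower set $S$. Every morphism is non-signalling, and every non-signalling kernel maps $T(Z)$ into $T(Z')$.

**Definition 3.** *A metric is monotone if $g_{KP}(Ku)\le g_P(u)$ for every morphism $K$ and every $u\in T(Z)$, whenever $P$ and $KP$ are positive.*

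With one variable, every Markov kernel is a morphism. With two variables and $X\prec Y$, Lebanon's congruent embeddings are morphisms with admissible left inverses, so they are isometries of every monotone metric.

When $X$ and $Y$ are incomparable, the morphisms are the convex combinations of the maps $M\mapsto R^\top MQ$ with $R,Q$ stochastic. We call this *separate processing*. Invariance under congruent embeddings alone says little here, since the Fisher metric could be multiplied by any positive smooth function of the mutual information. For this reason we take monotonicity as the axiom.

The next proposition is a version for preorders of the fact that non-signalling kernels are signed mixtures of local deterministic ones (Abramsky and Brandenburger, 2011).

**Proposition 1.** *Let $\mathcal G(Z',Z)$ be the space of sums $\sum_{S\in\mathcal L}F_S$, where $F_S:Z'\to V_S(Z)$ depends only on $z'_S$.*

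1. *Every element of $\mathcal G(Z',Z)$ is a linear combination of maps $z'\mapsto\delta_{\varphi(z')}$ with $\varphi$ admissible.*
2. *For each $o\in Z$, the map $z\mapsto\delta_z-\delta_o$ belongs to $\mathcal G(Z,Z)$.*

*Proof.* Fix $o\in Z$. For $a\in Z$ let $A(a)=\{i:a_i\ne o_i\}$ and

$$e_a=\bigotimes_{i\in A(a)}(\delta_{a_i}-\delta_{o_i})\otimes\bigotimes_{i\notin A(a)}\delta_{o_i}.$$

These vectors form a basis of $\mathbb R^Z$. Marginalization to $U$ kills those with $A(a)\not\subseteq U$ and keeps the others linearly independent. Hence $V_S(Z)$ is spanned by the $e_a$ with $S\subseteq{\downarrow}A(a)$.

For the first claim it suffices to treat $F(z')=\mathbf 1[z'_S=\zeta]\,e_a$ with $S\subseteq{\downarrow}A(a)$. For $i\in A(a)$, let $\psi_i(z')=a_i$ if $z'$ agrees with $\zeta$ on $S\cap{\downarrow}\{i\}$, and let $\psi_i(z')=o_i$ otherwise. Then

$$F(z')=\bigotimes_{i\in A(a)}(\delta_{\psi_i(z')}-\delta_{o_i})\otimes\bigotimes_{i\notin A(a)}\delta_{o_i},$$

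and expanding the product proves the claim.

For the second claim write $\delta_z-\delta_o=\sum_{a\ne o}\mathbf 1[z_{A(a)}=a_{A(a)}]\,e_a$. The term indexed by $a$ has the required form with $S={\downarrow}A(a)$. □

## 4 Metrics from Systems of Subspaces

**Definition 4.** *A system $\mathfrak S$ consists of a real Hilbert space $H$, closed subspaces $H_S$ ($S\in\mathcal L$) with orthogonal projections $\Pi_S$, and vectors $v_S\in H_S$ for the free sets $S$. Whenever $S\subseteq U$ we require*

$$H_U\subseteq H_S,\qquad\text{and}\qquad\Pi_Uv_S=v_U\ \text{ if $S$ is free}.$$

*The system is nondegenerate if $v_I\neq0$. It is cyclic if no proper closed subspace contains all the $v_S$ and is invariant under all the $\Pi_S$. An isomorphism of systems is a surjective linear isometry that matches the subspaces and the vectors.*

Let $\mathcal F(Z)$ be the space of functions $F=h+\sum_{S\in\mathcal L}F_S$, where $h\in H$ is constant and $F_S:Z\to H_S$ depends only on $z_S$. For $u\in T(Z)$ define

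$$
\lambda_u(F)=\sum_{S\text{ free}}\langle v_S,F_S(u)\rangle,\qquad
g^{\mathfrak S}_P(u)=\sup_{F\in\mathcal F(Z)}\big\{2\lambda_u(F)-\operatorname{Var}_PF\big\}, \tag{2}
$$

where $\operatorname{Var}_PF=E_P\|F-F(P)\|^2$.

Optimizing over multiples of $F$ turns the expression in braces into squared sensitivity divided by variance. So (2) is a Hilbert space version of the information in a linear space of estimating functions (Godambe, 1960; Kagan, 1976).

The form attached to an orthogonal sum of systems is the sum of their forms. The basic example is the *Fisher line* of a free set $S$. It has $H=\mathbb R$, with $H_U=\mathbb R$ for $U\subseteq S$ and $H_U=0$ otherwise, and $v_U=\sqrt c$ for free $U\subseteq S$. Its form is $c\mathcal J^S$.

**Proposition 2.** *The functional $\lambda_u$ is well defined. The supremum in (2) is attained at a function $F_{P,u}$, which is determined up to a constant by*

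$$\operatorname{Cov}_P(F_{P,u},G)=\lambda_u(G)\qquad\text{for all }G\in\mathcal F(Z). \tag{3}$$

*The function $g_P^{\mathfrak S}$ is a quadratic form, and both it and $F_{P,u}$ are real analytic in $P$. For free $S$,*

$$F_{\pi,\omega_S}=\chi_Sv_S,\qquad g^{\mathfrak S}_\pi(\omega_S)=\|v_S\|^2. \tag{4}$$

*Proof.* Let $\mathbb R^Z=\bigoplus_{A\subseteq I}W_A$ be the Hoeffding decomposition for the uniform distribution. Thus $W_A$ is spanned by the products $\prod_{i\in A}f_i(z_i)$ of functions of zero sum. Since the $H_S$ decrease,

$$\mathcal F(Z)=H\oplus\bigoplus_{A\ne\emptyset}W_A\otimes H_{{\downarrow}A},$$

which is a closed subspace of $H^Z$.

Consider a term $\chi h$ of $F_S$, with $\chi\in W_A$, $A\subseteq S$ and $h\in H_S$. It contributes nothing to $\lambda_u$ if $\chi(u)=0$. Otherwise ${\downarrow}A$ and $S$ are free, and it contributes $\chi(u)\langle v_S,h\rangle=\chi(u)\langle v_{{\downarrow}A},h\rangle$. This does not depend on $S$. Hence $\lambda_u$ is a well-defined bounded functional that vanishes on constants.

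On $\mathcal F(Z)/H$ the inner products $\operatorname{Cov}_P$ are all equivalent. Relative to a fixed one, they are represented by invertible operators $\mathsf M_P$ that are polynomial in $P$. Completing the square gives $F_{P,u}=\mathsf M_P^{-1}\lambda_u$ and

$$g_P^{\mathfrak S}(u,u')=\lambda_u(\mathsf M_P^{-1}\lambda_{u'}). \tag{5}$$

This proves (3) and analyticity.

Finally, $G_U(\omega_S)=0$ unless $U\supseteq S$, and in that case $\langle v_U,G_U(\omega_S)\rangle=\langle v_S,G_U(\omega_S)\rangle$. Therefore $\lambda_{\omega_S}(G)=\langle v_S,G(\omega_S)\rangle=\operatorname{Cov}_\pi(\chi_Sv_S,G)$, which gives (4). □

## 5 A Characterization of Monotone Metrics

Let $g$ be a monotone metric. We work with its dual form, a viewpoint that Nagaoka (2024) developed for the Fisher metric. For $f:Z\to\mathbb R$ put

$$C_P(f)=\max_{u\in T(Z)}\{2f(u)-g_P(u)\}.$$

This is a nonnegative quadratic form in $f$. It is continuously differentiable in $P$ and is unchanged when a constant is added to $f$. Duality and monotonicity give

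$$g_P(u)=\max_f\{2f(u)-C_P(f)\},\qquad C_P(K^*f)\le C_{KP}(f). \tag{6}$$

Our use of supporting hyperplanes is in the spirit of matrix convexity (Effros and Winkler, 1997) and of Pálfia's (2014) work on operator monotone functions of several variables. In those settings the arguments are already matrices. Here the quadratic structure has to be derived.

### 5.1 Three Operations on Samples

We use three kinds of morphisms: adjoining or discarding an observation, interleaving two samples, and making several processed copies of one observation.

**Proposition 3.** *For functions $f$ on $Z$ and $f'$ on $Z'$, regarded as functions on $Z\times Z'$,*

$$C_{P\otimes P'}(f+f')=C_P(f)+C_{P'}(f'). \tag{7}$$

*Moreover, $P\mapsto C_P(f)$ is concave.*

*Proof.* Discarding $z'$ gives $C_{P\otimes P'}(f)\le C_P(f)$. The morphism $w\mapsto w\otimes P'$ gives $C_P(f)\le C_{P\otimes P'}(f+\tau f')$ for all real $\tau$. Hence $C_{P\otimes P'}(f)=C_P(f)$, and the cross term $C_{P\otimes P'}(f,f')$ vanishes. The same argument applies to $f'$, which proves (7).

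Now let $P,P'\in\mathbb P(Z)$ and $0<\theta<1$. Define a morphism from $Z^n\times Z^n$ to $Z^n$ by tossing $n$ coins with head probability $\theta$. The position of the $j$th head receives $z_j$, and the position of the $j$th tail receives $z'_j$. This morphism sends $P^{\otimes n}\otimes P'^{\otimes n}$ to $(\theta P+(1-\theta)P')^{\otimes n}$.

Let $\xi$ be the number of heads. Applying (6) and (7) to the sum of $f$ over the $n$ outputs gives

$$nC_{\theta P+(1-\theta)P'}(f)\ge C_P(f)\sum_{j=1}^n\Pr(\xi\ge j)^2+C_{P'}(f)\sum_{j=1}^n\Pr(n-\xi\ge j)^2.$$

The first sum equals $E\min(\xi,\xi')$ for an independent copy $\xi'$, so it is $\theta n+o(n)$. Likewise the second is $(1-\theta)n+o(n)$. Divide by $n$ and let $n\to\infty$. □

Let $\Lambda_P[f,f']$ be the unique function on $Z$ whose linear extension agrees to first order at $P$ with $Q\mapsto C_Q(f,f')$ on $\mathbb P(Z)$. It is symmetric and bilinear in $f,f'$. By concavity, $C_Q(f)\le\Lambda_P[f,f](Q)$. Together with (6) this gives

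$$C_{P'}(K^*f)\le\Lambda_P[f,f](KP') \tag{8}$$

for every morphism $K$ into $Z$ and every positive $P'$. Positivity of $KP'$ is not needed: mix $K$ with the constant uniform kernel and let the weight of the latter tend to zero.

Fix $P$ and $f$, and write $f_j=f(z_j)$ on $Z^n$. Set

$$b=b_{P,f}=\Lambda_{P\otimes P}[f_1,f_2],\qquad\eta(z)=\Lambda_P[f,f](z)-b(z,z).$$

We extend $b$ to a bilinear form on $\mathbb R^Z$.

**Proposition 4.** *The form $b$ is symmetric and $b(P,\cdot)=0$. For every $n$, with $N=\sum_{j=1}^n\delta_{z_j}$,*

$$\Lambda_{P^{\otimes n}}\Big[\sum_jf_j,\sum_jf_j\Big](z_1,\dots,z_n)=b(N,N)+\eta(N). \tag{9}$$

*Proof.* Permutations of the factors of $Z^n$ are invertible morphisms, so they preserve $C$ and $\Lambda$. In particular $b$ is symmetric. By (7), $C_{P\otimes Q}(f_1,f_2)=0$ for all positive $Q$. The first order expansion of this identity at $Q=P$ is $b(P,Q)=0$.

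Suppose that $h$ depends on only some of the $n$ observations, and let $\widehat Q$ be the marginal of $Q\in\mathbb P(Z^n)$ on them. The differentiable function

$$Q\mapsto C_{\widehat Q}(h)-C_Q(h)$$

is nonnegative by (6). By (7) it vanishes at the interior point $P^{\otimes n}$, so its first order expansion there is zero. Thus $\Lambda[h,h]$ can be computed after discarding the other observations. By polarization, the same holds for two functions of the same set of observations.

It follows that $\Lambda_{P^{\otimes n}}[f_j,f_j]=\Lambda_P[f,f](z_j)$, and that $\Lambda_{P^{\otimes n}}[f_j,f_k]=b(z_j,z_k)$ for $j\ne k$. Summing over $j$ and $k$ gives (9). □

The next proposition shows that $b$, which was computed at a single model, bounds the metric at every model on every sample space.

**Proposition 5.** *The form $b$ is positive semidefinite. Write $\operatorname{Var}^b$ for variance with respect to $b$. For all $P'\in\mathbb P(Z')$ and $F\in\mathcal G(Z',Z)$,*

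$$C_{P'}(f\circ F)\le\operatorname{Var}^b_{P'}F. \tag{10}$$

*Equality holds when $P'=P$ and $F(z)=\delta_z-\delta_o$.*

*Proof.* Let $\varphi_1,\dots,\varphi_n:Z'\to Z$ be admissible and put $N(z')=\sum_j\delta_{\varphi_j(z')}$. Applying (8) and (9) to the map $(\varphi_1,\dots,\varphi_n):Z'\to Z^n$ yields

$$C_{P'}(f\circ N)\le E_{P'}\big[b(N,N)+\eta(N)\big]. \tag{11}$$

*Part I: the linear term has mean zero.* Let $\kappa=\eta(P)=C_P(f)-E_P\,b(z,z)$.

First choose constant maps with $N=\lceil sP\rceil$, rounded entrywise. Since $b(P,\cdot)=0$, inequality (11) becomes $0\le s\kappa+O(1)$ as $s\to\infty$. Thus $\kappa\ge0$.

Next duplicate the observation, taking $P'=P$ and $N(z)=2\delta_z$. This gives

$$4C_P(f)\le4E_P\,b(z,z)+2\kappa=4C_P(f)-2\kappa.$$

Hence $\kappa=0$. As $E_P\,b(z,z)=E_P\,b(\delta_z-P,\delta_z-P)$, this proves the asserted equality.

*Part II: signed combinations.* Let $F=\sum_\varphi c_\varphi\delta_{\varphi(\cdot)}$ with real coefficients, where $\varphi$ runs over all admissible maps from $Z'$ to $Z$. The vector $\Theta=\sum_\varphi\delta_{\varphi(z')}$ does not depend on $z'$, because the value of a uniformly random admissible map at any point is uniform on $Z$.

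For $t>0$ choose an integer $m_t$ with $\lfloor tc_\varphi\rfloor+m_t\ge0$ for all $\varphi$. Then choose $s_t$ so that $s_tP-m_t\Theta$ is positive. The function

$$N_t(z')=\sum_\varphi(\lfloor tc_\varphi\rfloor+m_t)\,\delta_{\varphi(z')}+\lceil s_tP-m_t\Theta\rceil$$

is allowed in (11), the last term being supplied by constant maps. It satisfies $N_t=tF+s_tP+O(1)$, with an error bounded independently of $t$.

The term $s_tP$ has no effect on either side of (11). On the left it adds a constant, and on the right we have $b(P,\cdot)=0$ and $\eta(P)=0$. Dividing by $t^2$ and letting $t\to\infty$ gives

$$C_{P'}(f\circ F)\le E_{P'}\,b(F,F).$$

Every constant function with value in $\mathbb R^Z$ is among these $F$. This shows that $b$ is positive semidefinite. It also lets us replace $F$ by $F-F(P')$, and Proposition 1 then gives (10). □

### 5.2 The Main Theorems

Theorems 1, 2 and 3 together say that **$\mathfrak S\mapsto g^{\mathfrak S}$ is a bijection from isomorphism classes of nondegenerate cyclic systems onto monotone metrics.**

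**Theorem 1.** *Every monotone metric equals $g^{\mathfrak S}$ for some nondegenerate cyclic system $\mathfrak S$.*

*Proof.* *Part I: compatibility of the forms.* For $w,w'$ of zero sum,

$$b_{P,f}(w,w')=\frac d{d\varepsilon}\Big|_{0}C_{P\otimes P+\varepsilon w\otimes w'}(f_1,f_2).$$

Replace $(P,f,w,w')$ by $(P\otimes P',\,f+f',\,w\otimes P',\,w'\otimes P')$. After reordering factors, the perturbed distribution becomes $(P\otimes P+\varepsilon w\otimes w')\otimes(P'\otimes P')$. By the polarized form of (7), the function being differentiated changes only by $C_{P'\otimes P'}(f_1',f_2')=0$.

So on vectors of zero sum, the injection $w\mapsto w\otimes P'$ preserves $b$. It also preserves the linear functional, since $(f+f')(w\otimes P')=f(w)$, and it maps $V_S(Z)$ into $V_S(Z\times Z')$.

*Part II: one formula for all models.* Relabelings are invertible morphisms, so we may restrict to sample spaces with $Z_i=\{1,\dots,n_i\}$. For each finite nonempty set of triples $(Z,P,f)$, form the product space, the product distribution and the sum of the functions. Under the injections of Part I, the spaces of zero-sum vectors on these products form a directed family.

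Its direct limit $V$ carries a positive semidefinite form $b$, a linear functional $\ell$, and decreasing subspaces $V_S$. We claim that

$$g_P(u)=\sup_F\big\{2\ell(F(u))-\operatorname{Var}_P^bF\big\}, \tag{12}$$

where $F=\sum_SF_S$ and each $F_S:Z\to V_S$ depends only on $z_S$.

Such an $F$ involves finitely many vectors, so it comes from a single product. By (10) and (6), the expression in braces is at most $g_P(u)$.

Conversely, choose $f$ with $g_P(u)=2f(u)-C_P(f)$. In the stage of $V$ indexed by the triple $(Z,P,f)$, take $F(z)=\delta_z-\delta_o$. This function is allowed by Proposition 1, and it attains $g_P(u)$ by Proposition 5.

*Part III: completion.* Let $H$ be the Hilbert completion of $V$ modulo the null space of $b$, and let $H_S$ be the closure of the image of $V_S$. For free $S$ and $w\in V_S$, insert $F=\chi_Sw$ in (12) on the cube. We get $2\ell(w)-b(w,w)\le g_\pi(\omega_S)$, and rescaling $w$ gives

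$$\ell(w)^2\le g_\pi(\omega_S)\,b(w,w).$$

Hence $\ell$ is represented on $V_S$ by a vector $v_S\in H_S$. These vectors represent restrictions of one functional, so $\Pi_Uv_S=v_U$ for $S\subseteq U$. We have obtained a system.

Since $F_S(u)=0$ when $S$ is not free, $\ell(F(u))=\lambda_u(F)$. By density, (12) is therefore (2). The system is nondegenerate by (4).

Finally, let $H'$ be the smallest closed subspace that contains the $v_S$ and is invariant under the $\Pi_S$. Its projection commutes with every $\Pi_S$. Applying this projection to $F$ preserves $\lambda_u(F)$ and does not increase the variance. So the cyclic system with subspaces $H'\cap H_S$ defines the same metric. □

The converse holds for a larger class of kernels than the axiom requires.

**Theorem 2.** *For every nondegenerate system, $g^{\mathfrak S}$ is a real analytic metric, and it contracts under every non-signalling kernel.*

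*Proof.* Analyticity is part of Proposition 2. Taking $F=(u/P)v_I$ in (2) gives $g^{\mathfrak S}\ge\|v_I\|^2\mathcal J$, so the form is positive definite.

Let $K$ be non-signalling and let $G=h+\sum_SG_S\in\mathcal F(Z')$. Each $K^*G_S$ depends only on $z_S$ and takes values in $H_S$. Hence $K^*G\in\mathcal F(Z)$ and $\lambda_u(K^*G)=\lambda_{Ku}(G)$. Jensen's inequality gives $\operatorname{Var}_PK^*G\le\operatorname{Var}_{KP}G$. Therefore

$$2\lambda_{Ku}(G)-\operatorname{Var}_{KP}G\le g_P^{\mathfrak S}(u),$$

and we take the supremum over $G$. □

**Theorem 3.** *Two cyclic systems that define the same metric are isomorphic.*

*Proof.* Fix a cyclic system. Let $H^0$ be the closed span of all vectors $F_{P,u}(w)$ with $w$ of zero sum. Let $H_S^0$ be the closed span of those with $w\in V_S(Z)$. For such $w$, only the components $F_U$ with $U\supseteq S$ contribute to $F(w)$. Hence $H_S^0\subseteq H_S\cap H^0$.

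Averaging a test function over $z'$ in (3) shows that $F_{P\otimes P',\,u\otimes P'}$ is $F_{P,u}$, regarded as a function on $Z\times Z'$. For $w,w'$ of zero sum and small $\varepsilon$, put

$$Q_\varepsilon=P\otimes P'+\varepsilon\,w\otimes w'.$$

*Part I: the metric determines the inner products.* For $F$ on $Z$ and $F'$ on $Z'$, we have $\operatorname{Cov}_{Q_\varepsilon}(F,F')=\varepsilon\langle F(w),F'(w')\rangle$. Differentiating the inverse in (5) thus gives

$$\big\langle F_{P,u}(w),F_{P',u'}(w')\big\rangle=-\frac d{d\varepsilon}\Big|_0\,g_{Q_\varepsilon}(u\otimes P',\,P\otimes u'). \tag{13}$$

*Part II: these vectors generate the system.* Let $S\in\mathcal L$, take $P'=\pi$ and $w'=\omega_S$, and write $F^\varepsilon=F_{Q_\varepsilon,\,u\otimes\pi}$. For $h\in H_S$, the test function $G=\chi_S(z')h$ has mean zero and satisfies $\lambda_{u\otimes\pi}(G)=0$. Since $\chi_SQ_\varepsilon=P\otimes\omega_S+\varepsilon\,w\otimes\pi$, equation (3) reads

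$$\big\langle F^\varepsilon(P\otimes\omega_S)+\varepsilon F^\varepsilon(w\otimes\pi),\,h\big\rangle=0.$$

As $P\otimes\omega_S\in V_S(Z\times\Omega)$, we obtain for $\varepsilon\ne0$

$$\Pi_SF^\varepsilon(w\otimes\pi)=-\varepsilon^{-1}F^\varepsilon(P\otimes\omega_S)\in H_S^0.$$

Letting $\varepsilon\to0$ gives $\Pi_SF_{P,u}(w)\in H_S^0$, so $\Pi_SH^0\subseteq H^0_S$. By (4), $v_S=F_{\pi,\omega_S}(\omega_S)\in H^0$ for free $S$. Cyclicity now forces $H^0=H$, and hence $H_S^0=H_S$.

Given a second cyclic system with the same metric, send each $F_{P,u}(w)$ to its counterpart. By (13) this extends to a linear isometry. By Part II it is surjective and matches all the subspaces and vectors. □

### 5.3 When Only Fisher Metrics Occur

**Corollary 1.** *If every free set is comparable under inclusion with every lower set, then the monotone metrics are exactly*

$$\sum_{S\text{ free}}c_S\mathcal J^S,\qquad c_S\ge0,\quad c_I>0.$$

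*Otherwise they span an infinite-dimensional space.*

*Proof.* Under the hypothesis, the free sets form a chain $S_1\subset\dots\subset S_k=I$, and every other lower set lies in $S_1$. Put $e_j=v_{S_j}-v_{S_{j+1}}$, with $v_{S_{k+1}}=0$. These vectors are orthogonal. We have $\Pi_Ue_j=e_j$ if $U\subseteq S_j$, and $\Pi_Ue_j=0$ otherwise. A cyclic system is therefore an orthogonal sum of Fisher lines, and Theorems 1 and 2 give the first claim.

Now let $S$ be free and let $U$ be a lower set incomparable with it. For $0\le t<1$ choose unit vectors $e,e'\in\mathbb R^2$ with $\langle e,e'\rangle=\sqrt t$. Choose $v$ with $\langle v,e\rangle=1$ and $\langle v,e'\rangle=0$. Let $H_W$ be the span of $e$ (included if $W\subseteq S$) and $e'$ (included if $W\subseteq U$), and set $v_W=\Pi_Wv$.

In (2) we then have $F=f(z_S)e+f'(z_U)e'$. Optimizing over $f'$ gives the form

$$g^t_P(u)=\sup_{f}\big\{2f(u)-\operatorname{Var}_Pf+t\operatorname{Var}_PE_P[f\,|\,z_U]\big\},$$

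where $f$ ranges over functions of $z_S$. By Theorem 2, $\mathcal J+g^t$ is a monotone metric.

On the cube take $P=(1+\rho\chi_S\chi_U)\pi$ with $|\rho|<1$. Both $z_S$ and $z_U$ are uniform, $E[\chi_S|z_U]=\rho\chi_U$ and $E[\chi_U|z_S]=\rho\chi_S$. Hence $g_P^t(\omega_S)=1/(1-t\rho^2)$. These functions of $\rho$ are linearly independent for distinct $t$. □

For joint models with $X\prec Y$, the corollary identifies the monotone members of Lebanon's family as those with $B\ge0$. It also shows that when both marginals of $(X,Y)$ are held fixed, separate processing alone forces the Fisher metric.

### 5.4 Separately Processed Inputs and Labels

Let $I=\{X,Y\}$ with $X$ and $Y$ incomparable. Write $s_X=u_X/P_X$ and $s_Y=u_Y/P_Y$. These scores lie in the spaces $L^2_0(P_X)$ and $L^2_0(P_Y)$ of functions with mean zero.

Define $\Gamma:L_0^2(P_Y)\to L_0^2(P_X)$ by $\Gamma h=E_P[h(Y)|X]$. Its singular values are the canonical correlations of $X$ and $Y$, and $\|\Gamma\|<1$ because $P$ is positive.

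**Theorem 4.** *Under separate processing, the monotone metrics on joint models are exactly*

$$
\begin{aligned}
g_P(u)=c\mathcal J_P(u)&+\int\langle s_X,(1-t\Gamma\Gamma^*)^{-1}s_X\rangle\,d\alpha(t)+\int\langle s_Y,(1-t\Gamma^*\Gamma)^{-1}s_Y\rangle\,d\beta(t)\\
&-2\int\langle s_X,(1-t\Gamma\Gamma^*)^{-1}\Gamma s_Y\rangle\,d\gamma(t).
\end{aligned}\tag{14}
$$

*Here $c>0$, the measures $\alpha,\beta$ on $[0,1]$ are finite and positive, and $\gamma$ is a finite signed measure with*

$$\gamma(B)^2\le\alpha(B)\int_Bt\,d\beta(t)\qquad\text{for all Borel sets }B. \tag{15}$$

*The monotone metrics on conditional models are exactly those in (1). In both cases the parameters are unique.*

*Proof.* Take a system for $g$. The subspace $H_I\subseteq H_X\cap H_Y$ splits off orthogonally and contributes $c\mathcal J$ with $c=\|v_I\|^2$. What remains is a pair of subspaces $H_1=H_X\ominus H_I$ and $H_2=H_Y\ominus H_I$, with vectors $v_1=v_X-v_I$ and $v_2=v_Y-v_I$. In the conditional case $s_X=0$, and we set $v_1=0$.

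As in Halmos (1969), we describe the pair by the contraction $R:H_2\to H_1$ obtained by projecting. For $F\in L^2_0(P_X)\otimes H_1$ and $G\in L^2_0(P_Y)\otimes H_2$,

$$
\begin{aligned}
\operatorname{Var}_P(F+G)&=\|F\|^2+\|G\|^2+2\langle F,WG\rangle,\qquad W=\Gamma\otimes R,\\
\lambda_u(F+G)&=\langle s_X\otimes v_1,F\rangle+\langle s_Y\otimes v_2,G\rangle.
\end{aligned}
$$

The remaining contribution is thus the value at $(s_X\otimes v_1,\,s_Y\otimes v_2)$ of the quadratic form of

$$\begin{pmatrix}1&W\\W^*&1\end{pmatrix}^{-1}=\begin{pmatrix}(1-WW^*)^{-1}&-(1-WW^*)^{-1}W\\-W^*(1-WW^*)^{-1}&(1-W^*W)^{-1}\end{pmatrix}.$$

Let $\mathsf E_1$ and $\mathsf E_2$ be the spectral measures of $RR^*$ and $R^*R$. We obtain (14) with

$$\alpha=\langle v_1,\mathsf E_1v_1\rangle,\qquad\beta=\langle v_2,\mathsf E_2v_2\rangle,\qquad\gamma=\langle v_1,\mathsf E_1Rv_2\rangle.$$

Since $\|\mathsf E_1(B)Rv_2\|^2=\int_Bt\,d\beta$, condition (15) is the Cauchy–Schwarz inequality.

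Conversely, assume (15), and let $\alpha',\beta',\gamma'$ be the densities with respect to $\mu=\alpha+\beta$. For rational $a,a'$ the measure $a^2\alpha+2aa'\gamma+a'^2t\beta$ is positive, so $\gamma'^2\le t\alpha'\beta'$ almost everywhere. We can therefore choose measurable $h_1(t),h_2(t)\in\mathbb R^2$ with

$$|h_1|^2=\alpha',\qquad|h_2|^2=\beta',\qquad\sqrt t\,\langle h_1,h_2\rangle=\gamma'.$$

In $L^2(\mu;\mathbb R^2\oplus\mathbb R^2)$ take $H_1=\{(h,0)\}$ and $H_2=\{(\sqrt t\,h,\sqrt{1-t}\,h)\}$, with the vectors given by $h_1$ and $h_2$. Then $R$ is multiplication by $\sqrt t$. Adding a Fisher line produces (14).

To pass to (1), set $s_X=0$. For a function $h$ of the label with mean zero,

$$\langle h,(1-t\Gamma^*\Gamma)h\rangle=\operatorname{Var}h-t\operatorname{Var}E[h|X]=h^\top\big((1-t)\Sigma_0+t\Sigma_1\big)h,$$

and $\langle s_Y,h\rangle=\bar\epsilon^{\,\top}h$. Hence the integrands against $\beta$ in (1) and (14) coincide.

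For uniqueness, first note that $c=g_\pi(\omega_I)$. At $P=(1+\rho xy)/4$ on the cube, $\Gamma$ is multiplication by $\rho$. Evaluating $g-c\mathcal J$ on $\omega_X$ and $\omega_Y$ (on $\omega_Y$ alone in the conditional case) and polarizing gives the integral of $(1-t\rho^2)^{-1}$ against each measure, for $0<|\rho|<1$. These integrals determine all moments, and hence the measures. □

## 6 Consequences for Logistic Regression and AdaBoost

Lebanon and Lafferty (2001) showed that logistic regression and AdaBoost minimize the same divergence under linear constraints, over normalized and non-normalized models respectively. It is the $I$-divergence

$$\mathrm{KL}(M,N)=\sum\Big(M\log\frac MN-M+N\Big),$$

evaluated at $M=r(x)p(y|x)$ and $N=r(x)q(y|x)$. Lebanon (2004) related it to his metrics to second order. Theorem 4 yields an exact statement that uses only separate processing. For a single variable, compare Jiao et al. (2014).

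Suppose that a $C^3$ potential $\Phi$ is given for each pair of alphabets, and let

$$D(M,N)=\Phi(M)-\Phi(N)-d\Phi_N(M-N)$$

be its Bregman divergence.

**Corollary 2.** *Assume that $D$ does not increase under separate processing.*

1. *Let $\Phi$ be defined on the simplex, let $D$ be restricted to pairs with a common input marginal, and let the Hessian be positive definite on conditional directions. Then there are $c>0$ and $c_Y\ge0$ with*
$$D(P,Q)=c\,\mathrm{KL}(P,Q)+c_Y\mathrm{KL}(P_Y,Q_Y).$$
2. *Let $\Phi$ be defined on the cone of positive matrices, with positive definite Hessian. Then there are $c>0$ and $c_X,c_Y\ge0$ such that, up to a term that depends on $M$ and $N$ only through their total masses,*
$$D(M,N)=c\,\mathrm{KL}(M,N)+c_X\mathrm{KL}(M_X,N_X)+c_Y\mathrm{KL}(M_Y,N_Y).$$

*Proof.* Expanding $D(P+\varepsilon u,P)$ to second order shows that the Hessian $g$ is monotone. On the simplex it therefore has the form (14), with $s_X=0$ in the first case.

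The form $k=g-c\mathcal J$ is the Hessian of $\Phi-c\sum P\log P$, and it sees a tangent vector only through its two marginals. If both marginals of $w$ vanish, then $k_P(w,\cdot)=0$ for all $P$. Symmetry of third derivatives gives

$$\partial_wk(u,u)=\partial_uk(w,u)=0.$$

Taking $w=P-P_X\otimes P_Y$ shows that $k_P=k_{P_X\otimes P_Y}$. At a product distribution $\Gamma=0$. Hence $k=c_X\mathcal J^X+c_Y\mathcal J^Y$, where $c_X$ and $c_Y$ are the total masses of $\alpha$ and $\beta$. Integrating twice proves the first claim, and the second on the simplex.

On the cone, write $|M|$ for the total mass. The constant kernel with output $M/|M|$ fixes $M$ and kills every $u$ of zero sum. So $g_M(M)\le g_M(M+\tau u)$ for all $\tau$, which means $g_M(M,u)=0$. Thus $\partial_u\Phi$ is constant along rays, and $\Phi(M)-|M|\,\Phi(M/|M|)$ depends only on $|M|$. Substituting the expression for $\Phi$ on the simplex proves the second claim. □

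If a normalized model has an intercept for each label, its constraints fix $P_Y$. The second term in the first part is then constant on the feasible set. Consequently, *every such monotone Bregman divergence leads to logistic regression.* On the cone, AdaBoost corresponds to $c_X=c_Y=0$ with no mass term, and the corollary identifies the only terms that can be added.

## 7 Discussion

The classical uniqueness theorems belong to the rigid side of Corollary 1, where the projections $\Pi_S$ are nested. Once a free set is incomparable with another lower set, the projections need not commute and the metric can depend on canonical correlations.

Two incomparable variables admit the integral formula (14). With three, every irreducible triple of subspaces occurs in a cyclic system, and Theorem 3 shows that non-isometric triples give different metrics. Triples have no normal form comparable to that for pairs (Bondarenko et al., 2013), so an equally simple formula should not be expected.

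Theorems 1 and 2 also show that a continuously differentiable monotone metric is automatically analytic and contracts under all non-signalling kernels. In particular, no monotone Riemannian metric can be increased by separate processors that share entanglement rather than randomness.

The proof uses alphabets of all finite sizes, and Proposition 4 uses differentiability. We do not know whether the latter assumption can be dropped. It would also be interesting to learn which measures $\beta$ in (1) give useful natural gradient methods for classification.
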